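\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=22mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{nota}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PPP}{\mathscr P}
\newcommand{\EEE}{\mathcal E}
\newcommand{\n}{\mathbf n}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\Fb}{\overline F}
\newcommand{\Ft}{\widetilde F}
\newcommand{\dist}{\mathsf d}
\newcommand{\fin}{\hfill\ensuremath{\triangleright}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf On the insensitivity of the rate of convergence for loss and processor-sharing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
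We consider finite loss and processor-sharing networks without routing whose rates are balanced, so that the stationary numbers of customers do not depend on the service distribution $F$ of mean one. Let $\gamma$ be the spectral gap under exponential service, and let $1/\mu$ be the least service speed. We prove that the relaxation time is at most $K(F)(\gamma^{-1}+\mu)$, with one finite constant $K(F)$ for all networks, if and only if $F$ satisfies Cram\'er's condition and has bounded mean residual life. The best constant is bounded explicitly from both sides. For every $F$ the relaxation time is at least $1/(4\gamma)$. Under moment and smoothness conditions on $F$, we also turn the Poincar\'e and logarithmic Sobolev inequalities of the exponential network into total variation bounds for the general network started empty.
\end{abstract}

\section{Introduction}

We ask how much the service distribution can change the rate at which a queueing network approaches its stationary regime. The networks are the following.

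\begin{deff}\label{net}
Let $\mathscr S\subset\mathbb Z_+^d$ be a finite set which contains the unit vectors $e_1,\dots,e_d$ and, together with any vector, all smaller ones. Let $N_t\in\mathscr S$ list the numbers of customers of classes $1,\dots,d$ present at time $t$. While $N_t=\n$:
\begin{itemize}
\item customers of class $j$ arrive with intensity $\lambda_j(\n)$, which is positive exactly when $\n+e_j\in\mathscr S$;
\item each customer of class $j$ is served at speed $c_j(\n)>0$.
\end{itemize}
A customer leaves when its attained service reaches its requirement. The requirements are independent copies of a random variable $\zeta>0$ with distribution function $F$ and $\E\,\zeta=1$.
\end{deff}

\emph{Throughout the paper the rates are balanced: for some probability distribution $\pi$ on $\mathscr S$, whenever $\n+e_j\in\mathscr S$,}
\[
\boxed{\ \pi(\n)\,\lambda_j(\n)=\pi(\n+e_j)\,(n_j+1)\,c_j(\n+e_j).\ }\tag{$\ast$}
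\]

This class contains the Erlang and Engset systems, loss networks, random-access wireless networks, and balanced bandwidth-sharing networks with admission control \cite{BP}. The stationary distribution of $N_t$ is $\pi$ for every $F$. This \emph{insensitivity} was proved for the telephone system by Sevastyanov \cite{Sev}; for networks see \cite{Kelly,Zach}. It gives no information about the time needed to reach the stationary regime.

For exponential $F$ the process $N_t$ is a reversible Markov chain, and sharp rates are known for many large systems (see, e.g., \cite{FRT,CLV}). For general $F$ one can use regeneration. Zverkina \cite{Z16} posed the problem of finding computable bounds for regenerative queueing processes, and proposed bounds through the moments of a cycle and the overlap of its distribution with its equilibrium distribution. Explicit bounds in the renewal theorem are given in \cite{BCF}. But the cycles of a large network are very long. For Erlang's system with $n$ lines and offered load $n$, the mean time between returns to the empty state exceeds $e^n/(2n)$, although under exponential service the spectral gap is at least one.

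Other results concern particular systems or light traffic. Veretennikov \cite{Ver} and Zverkina \cite{Z18} bound the rate for infinite-server Erlang--Sevastyanov systems under conditions on the hazard rate. Domination by an infinite-server system is used in \cite{FFG,BD}. If the hazard rate is bounded below, or if $F$ is of phase type, one can compare Dirichlet forms directly. That comparison breaks down already for the uniform distribution on $[1/2,3/2]$.

Our aim is to show that the order of the relaxation time is insensitive too, uniformly over all networks of Definition \ref{net}, and to find exactly the distributions $F$ for which this holds. We borrow the overlap from \cite{Z16}, but apply it to one service requirement rather than to a cycle. No theorem of \cite{Z16} is used.

\section{Notations and the main results}

\begin{nota}
Put $\Fb=1-F$, and let $\Ft$ be the distribution with density $\Fb$ on $[0,\infty)$. Put
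\[
\beta=\inf_{\theta\geqslant1}\E(1-\cos\theta\zeta),\qquad
L=\sup_{a\geqslant 0:\ \Fb(a)>0}\E(\zeta-a\mid\zeta>a),\qquad m_2=\E\,\zeta^2 .
\]
Then $\beta\leqslant1\leqslant L$ and $1\leqslant m_2\leqslant2L$. As is well known, $\beta>0$ is equivalent to Cram\'er's condition $\limsup_{\theta\to\infty}|\E\,e^{i\theta\zeta}|<1$. \fin
\end{nota}

\begin{nota}
Following \cite{Z16}, put $\varphi=F'\wedge\Fb$ and $\varkappa=\int_0^\infty\varphi(s)\ud s$. Thus $\varkappa>0$ means that $F$ has an absolutely continuous component. \fin
\end{nota}

\begin{rem}\label{kappa}
We have $\beta\geqslant\varkappa^3/71$. Indeed, let $\theta\geqslant1$ and $x=3\varkappa/8$. The density $\Fb$ is nonincreasing and at most $1$. So the set of $s$ for which $\theta s$ lies within $x$ of $2\pi\mathbb Z$ has $\Ft$-measure at most $x+x/\pi\leqslant\varkappa/2$. Its complement has $F$-measure at least $\varkappa/2$, and there $1-\cos\theta s\geqslant2x^2/\pi^2$. \fin
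\end{rem}

\begin{nota}
For a function $g$ on $\mathscr S$ put
\[
\EEE(g)=\sum_{\n,j}\pi(\n)\lambda_j(\n)\big(g(\n+e_j)-g(\n)\big)^2 .
\]
Let $\gamma$ and $\alpha$ be the largest constants such that
\[
\gamma\Var_\pi g\leqslant\EEE(g),\qquad \alpha\Ent_\pi (g^2)\leqslant\EEE(g)\qquad\text{for all }g,
\]
where $\Ent\xi=\E\,\xi\log\xi-\E\,\xi\log\E\,\xi$. They are the spectral gap and the logarithmic Sobolev constant of the network with exponential service. Put $\mu=1/\min c_j(\n)$, where the minimum is over $\n\in\mathscr S$ and $j$ with $n_j\geqslant1$. None of $\gamma,\alpha,\mu$ depends on $F$. \fin
\end{nota}

\begin{nota}
Let $X_t$ be the collection of pairs (class, attained service) of the customers present at time $t$. Let $\widehat X_t$ be the collection of pairs (class, remaining requirement). Both are right-continuous strong Markov processes. Given the history of $X$, the remaining requirements are independent; for attained service $a$, the remainder has the law of $\zeta-a$ given $\zeta>a$.

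Let $\PPP$ be the distribution under which the numbers of customers have law $\pi$ and the second coordinates are independent with law $\Ft$. A function on $\mathscr S$ is also regarded as a function of such collections. \fin
\end{nota}

We use the classical insensitivity theorem in the following form. Its derivation is recalled in Section \ref{rev}.

\begin{prop}\label{classic}
If $X_0$ has law $\PPP$, then $X$ is stationary, and $(X_s)_{0\leqslant s\leqslant t}$ has the same finite-dimensional distributions as $(\widehat X_{t-s})_{0\leqslant s\leqslant t}$. In particular, $N$ is reversible.
\end{prop}

\begin{nota}
Let $P_t$ be the transition semigroup of $X$, and let $\varrho(t)$ be its norm on the functions of mean zero in $L^2(\PPP)$. Equivalently, $\varrho(t)$ is the maximal correlation of $X_0$ and $X_t$ in the stationary regime. The \emph{relaxation time} is
\[
T_F=\inf\{t:\ \varrho(t)\leqslant1/2\};\qquad\text{thus }\ \varrho(t)\leqslant2^{1-t/T_F}.
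\]
Let $K(F)$ be the supremum of $T_F/(\gamma^{-1}+\mu)$ over all networks satisfying $(\ast)$. \fin
\end{nota}

\begin{thm}\label{main}~

\textbf{1.} For every $F$ and every network, $T_F\geqslant1/(4\gamma)$. If the speeds depend only on the class, then also $T_F\geqslant3L\mu/4$.

\textbf{2.} If $\beta>0$ and $L<\infty$, then for every network
\[
T_F\leqslant10^6\,\frac{L^3}{\beta}\,\Big(\frac1\gamma+\mu\Big).
\]

\textbf{3.} $K(F)<\infty$ if and only if $\beta>0$ and $L<\infty$. In that case
\[
\max\Big\{\frac{3L}4,\ \frac1{2000\,L\beta}\Big\}\leqslant K(F)\leqslant10^6\,\frac{L^3}\beta .
\]
\end{thm}

In a loss network the speeds depend only on the class. So if $\beta>0$ and $L<\infty$, the ratio of $T_F$ to the relaxation time under exponential service lies between two positive constants determined by $F$ alone. They do not depend on the topology, the capacities, the loads or the mean holding times.

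Bounds in total variation need only moments in place of $L<\infty$.

\begin{thm}\label{tv}
Let $N_0=\n$, and let the initial attained services be independent with law $\Ft$; for $\n=0$ the network starts empty. Let $\PPP_t^{\n}$ be the law of $\widehat X_t$. Suppose that one of the following holds.

\textbf{1.} $\E\,\zeta^\sigma<\infty$ for some $\sigma>3$. In this case fix $0<q<\sigma/2-1$ and put $\varepsilon(x)=C(1+x)^{-q}$.

\textbf{2.} $\E\,e^{a\zeta}<\infty$ for some $a>0$. In this case put $\varepsilon(x)=Ce^{-x/C}$.

\noindent Then there is a constant $C$, depending only on $F$ and $q$, such that for every network, every $\n\in\mathscr S$ and all $t\geqslant0$
\begin{align*}
\|\PPP^{\n}_t-\PPP\|_{TV}&\leqslant\sqrt{\frac1{\pi(\n)}}\ \varepsilon\Big(\frac t{\gamma^{-1}+\mu}\Big)&&\text{if }\beta>0,\\
\|\PPP^{\n}_t-\PPP\|_{TV}&\leqslant\sqrt{\log\frac1{\pi(\n)}}\ \varepsilon\Big(\frac t{\alpha^{-1}+\mu}\Big)&&\text{if }\varkappa>0.
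\end{align*}
\end{thm}

We do not claim that the numerical constants or the range of $q$ are optimal.

\section{Idea of the proof of Theorems \ref{main} and \ref{tv}}

\subsection{Time reversal (see \cite{Kelly})}\label{rev}

Suppose first that $F$ has a density, and start $X$ from $\PPP$. Put $W(\n)=\pi(\n)\prod_jn_j!$. Record the initial attained services, the arrivals and departures of the individual customers in $[0,t]$, and the final remaining requirements. The density of this record is
\[
W(N_0)\,\exp\Big(-\int_0^t\sum_j\lambda_j(N_s)\ud s\Big)\prod_{\rm arrivals}\lambda_j(N_{s-})\prod_{\rm departures}c_j(N_{s-})\prod_{\rm customers}F'(\text{requirement}).
\]
Condition $(\ast)$ reads $W(\n)\lambda_j(\n)=W(\n+e_j)c_j(\n+e_j)$. Hence the density is unchanged when time is reversed and attained services are exchanged with remaining ones. Since $\widehat X_0$ has law $\PPP$, this gives Proposition \ref{classic}.

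For general $F$, approximate $\zeta$ by $(1-\delta)\zeta+\delta\zeta'$, where $\zeta'$ is an independent exponential variable of mean one. The event times depend continuously on the requirements almost surely, because an arrival almost surely does not coincide with a departure.

Reversibility gives the lower bound $T_F\geqslant1/(4\gamma)$, by a forward--backward martingale decomposition of the kind introduced by Lyons and Zheng \cite{LZ}.

\subsection{A permanent customer}

For the upper bounds we prove a Poincar\'e inequality integrated over time. This strategy is familiar from hypocoercivity \cite{AAMN,EL}. The difficulty is to make the constant independent of the network.

Let $w_r$ be the expected value of a test function when one extra customer with remaining requirement $r$ is added. To use $\gamma$ or $\alpha$, we need $w_r$ to be close to $w_0$ for $r$ distributed as $\Ft$. Actual arrivals show this only for $r$ distributed as $F$.

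Until the extra customer leaves, the others see a network with a permanent customer, and this network is balanced again. It follows that $w_r=R_rw_0$, where $R$ is a semigroup of contractions for the very measure with which arrivals occur. Consequently an $F$-typical number is an approximate period of the whole function $r\mapsto w_r$. Under Cram\'er's condition, a function with so many approximate periods is nearly constant. This is a quantitative relative of the theorem of Fine and Wilf \cite{FW}, and it uses nothing about the network except the contraction property.

\section{Implementation of the idea}

We treat variance and entropy together. For $x,z>0$ put
\begin{align*}
\text{case (V):}\quad&H=\Var,&&B(x,z)=(x-z)^2,&&D(x,z)=(x-z)^2,&&\gamma_*=\gamma;\\
\text{case (E):}\quad&H=\Ent,&&B(x,z)=x\log\frac xz-x+z,&&D(x,z)=(\sqrt x-\sqrt z)^2,&&\gamma_*=\alpha.
\end{align*}
In both cases $B$ and $D$ are jointly convex, $D\leqslant B$, and
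\begin{equation}\label{breg}
\E\,B(\xi,z)=H(\xi)+B(\E\,\xi,z).
\end{equation}
We use two standard facts (see \cite{BLM}). First, for a function of independent variables, $H$ is at most the sum of the expected values of $H$ taken in each variable separately. Second, $\E\,\xi\log Z\leqslant\Ent\xi$ whenever $Z>0$ and $\E\,Z=1$.

Fix a function $f$ bounded between two positive constants. For $\tau\geqslant0$ put $u_\tau=P_\tau f$, and let $h(\tau)=H(u_\tau)$ under $\PPP$. The function $h$ is nonincreasing. Call $f$ \emph{simple} if it depends only on the numbers of customers. For $\tau<0$ put $h(\tau)=h(0)$ if $f$ is simple, and $h(\tau)=\infty$ otherwise.

The preparation takes four steps.

\medskip
\noindent\textbf{1. The semigroup of the permanent customer.}
Consider triples $(j,\tau,\eta)$, where $\tau\geqslant0$ and $\eta$ is a state of $X$ with $\lambda_j(\eta)>0$. For real $b$ let
\[
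M_b=\mathbf 1(\tau\geqslant b\vee0)\,\lambda_j(\eta)\,\PPP(\mathrm d\eta)\ud\tau ,
\]
with counting measure in $j$.

Define a transition kernel $R_s$ as follows. Start the network with the customers $\eta$ and one more customer of class $j$, which never leaves. Let $\vartheta\leqslant\mu s$ be the time at which this customer has received service $s$.
\begin{itemize}
\item If $\vartheta\leqslant\tau$, move to $(j,\tau-\vartheta,\eta')$, where $\eta'$ describes the other customers at time $\vartheta$.
\item If $\vartheta>\tau$, move to an absorbing state $\partial_{\n}$, where $\n$ counts all customers at time $\tau$, including the permanent one.
\end{itemize}
By the strong Markov property, $R_sR_r=R_{s+r}$.

\begin{lem}\label{contr}
If $G\geqslant0$ vanishes at the absorbing states, then $\int R_sG\ud M_b\leqslant\int G\ud M_{b-\mu s}$.
\end{lem}

\begin{proof}
Fix $j$. The other customers form a network with rates $\lambda_k(\n+e_j)$ and speeds $c_k(\n+e_j)$. It satisfies $(\ast)$ with the weights $\pi^j(\n)=(n_j+1)\pi(\n+e_j)$, as one checks separately for $k\ne j$ and $k=j$. By Proposition \ref{classic} it has a stationary version $(Y_t)_{t\in\mathbb R}$. Let $\E^j$ be its expectation multiplied by the total mass of $\pi^j$, and put $A_t=\int_0^tc_j(Y_x+e_j)\ud x$.

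Set $G=0$ for $\tau<0$. Since $c_j(\n+e_j)\pi^j(\n)=\lambda_j(\n)\pi(\n)$, the contributions of class $j$ to $\int G\ud M_0$ and to $\int R_sG\ud M_0$ are
\[
\E^j\int_{\mathbb R}G(j,-t,Y_t)\ud A_t\qquad\text{and}\qquad \E^j\int_{\mathbb R}G(j,-t',Y_{t'})\ud A_t,\quad\text{where }A_{t'}=A_t+s.
\]
The two inner integrals coincide for each path, by the substitution $x=A_t$ and a shift of $x$. Apply this equality to $G\,\mathbf 1(\tau\geqslant b-\mu s)$ and use $\vartheta\leqslant\mu s$.
\end{proof}

Introduce the following functions of $(j,\tau,\eta)$:
\[
y=u_\tau(\eta),\qquad v_a=u_\tau\big(\eta\cup\{(j,a)\}\big),\qquad \bar v=\int v_a\ud\Ft(a),\qquad w_r=R_ry .
\]
Here $y(\partial_{\n})=f(\n)$ if $f$ is simple, and $y(\partial_{\n})=1$ otherwise. If $\tau\geqslant\mu r$ or $f$ is simple, then $w_r$ is the expectation of $f(X_\tau)$ for the network started with $\eta$ and one more customer of class $j$ whose remaining requirement is exactly $r$.

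The quantity $\dist_b(w,w')=\big(\int D(w,w')\ud M_b\big)^{1/2}$ satisfies the triangle inequality and is nonincreasing in $b$. All the functions $w_r$ agree at the absorbing states. Hence Jensen's inequality and Lemma \ref{contr} give
\begin{equation}\label{shift}
\dist_b(w_{s+r},w_{s+r'})\leqslant\dist_{b-\mu s}(w_r,w_{r'}).
\end{equation}

\medskip
\noindent\textbf{2. The use of $\gamma$ and $\alpha$.}
By $(\ast)$ and the definition of $\PPP$, for $G\geqslant0$
\begin{equation}\label{mecke}
\int\sum_{(j,a)\in x}c_j(x)\,G\big(j,a,x\setminus\{(j,a)\}\big)\,\PPP(\mathrm dx)=\sum_j\iint G(j,a,\eta)\ud\Ft(a)\,\lambda_j(\eta)\,\PPP(\mathrm d\eta).
\end{equation}

\begin{lem}\label{poinc}
For $b\geqslant0$,
\[
\int_b^\infty h(\tau)\ud\tau\leqslant\int\Big[\gamma_*^{-1}D(\bar v,y)+\mu\int B(v_a,\bar v)\ud\Ft(a)\Big]\ud M_b .
\]
\end{lem}

\begin{proof}
Let $\bar u(\n)$ be the conditional mean of $u_\tau$ given the numbers of customers. Then $h(\tau)$ is the sum of $H(\bar u)$ and the expected conditional value of $H(u_\tau)$.

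The first term is at most $\gamma_*^{-1}\sum\pi(\n)\lambda_j(\n)D(\bar u(\n+e_j),\bar u(\n))$. The two arguments of $D$ are the averages of $\bar v$ and $y$ over the states $\eta$ with numbers $\n$, so Jensen's inequality applies.

Given the numbers of customers, the attained services are independent. So the second term is at most the sum, over the customers, of the expected values of $H$ in one attained service. Insert the factor $\mu c_j\geqslant1$, use (\ref{mecke}), and integrate over $\tau$.
\end{proof}

\medskip
\noindent\textbf{3. What the requirements reveal.}
The first inequality below is of Clark--Ocone type; compare \cite{Wu}.

\begin{lem}\label{diss}
For all $S>0$ and real $b$,
\begin{align}
\int\Big[\int_{(0,S]}B(w_\ell,y)\ud F(\ell)\Big]\ud M_b&\leqslant h(b-\mu S),\label{arr}\\
\int\Big[\int_0^\infty\!\!\int_{(a,a+S]}B(w_{\ell-a},v_a)\ud F(\ell)\ud a\Big]\ud M_b&\leqslant S\,h(b-\mu S).\label{insp}
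\end{align}
\end{lem}

\begin{proof}
It is enough to treat $b=\mu S$, and $b=0$ for simple $f$. Larger $b$ are obtained by replacing $f$ with $u_{b-\mu S}$. Run the stationary network on $[0,t]$ and put $\xi=f(X_t)$, so that $H(\xi)=h(0)$. We bound the parts of the integrals with $\tau\leqslant t$, and then let $t\to\infty$.

\emph{Proof of (\ref{arr}).} Denote this part of the integral by $J$. Mark each arrival by its class and its requirement. The marked arrivals have compensator $\lambda_j(N_{s-})\ud F(\ell)\ud s$. For a bounded function $k$ of $(s,j,\ell,X_{s-})$, write $\Sigma(k)$ for its sum over the arrivals in $(0,t]$, and $\Lambda(k)$ for its integral against the compensator.

We take $k=0$ unless $\ell\leqslant S$ and $t-s\geqslant b$, and we evaluate $w_\ell$ and $y$ at $(j,t-s,X_{s-})$. Given the time, class and requirement of such an arrival and the state just before it, $\xi$ has mean $w_\ell$. Therefore
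\[
\E\,\xi\,\Sigma(k)=\E\,\Lambda(kw_\ell),\qquad \E\,\xi\,\Lambda(k)=\E\,\Lambda(ky).
\]
In case (V) take $k=w_\ell-y$ and $Z=\Sigma(k)-\Lambda(k)$. Then $\E\,Z=0$ and $\E\,Z^2=\E\,\xi Z=J$, so $J\leqslant\Var\xi$. In case (E) take $k=\log(w_\ell/y)$ and $Z=\exp(\Sigma(k)-\Lambda(e^k-1))$. Then $\E\,Z=1$ and $J=\E\,\xi\log Z\leqslant\Ent\xi$.

\emph{Proof of (\ref{insp}).} Fix $x\in(0,S)$. Inspect a customer whenever it is present and its attained service belongs to $x+S\mathbb Z_+$. Let $t_1\leqslant t_2\leqslant\dots$ be the inspection times in $[0,t]$, with ties put in a fixed order. They are stopping times of the filtration $\mathscr F$ of $X$.

Let $I_m$ be the remaining requirement of the customer inspected at $t_m$ if it is at most $S$, and $I_m=\infty$ otherwise. Put
\[
V_m=\E(\xi\mid\mathscr F_{t_m}),\qquad U_m=\E(\xi\mid\mathscr F_{t_m},I_m),
\]
with $U_m=V_m=1$ if there is no $m$-th inspection.

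Given $\mathscr F_{t_m}$, the variable $I_m$ is independent of $I_1,\dots,I_{m-1}$. Indeed, the remaining requirements of different customers are conditionally independent. The earlier results for the inspected customer, and those for departed customers, are $\mathscr F_{t_m}$-measurable. Hence
\[
\E(U_m\mid\mathscr F_{t_m},I_1,\dots,I_{m-1})=V_m .
\]
Argue as above, with $Z=\sum_{m\leqslant m_0}(U_m-V_m)$ in case (V) and $Z=\prod_{m\leqslant m_0}U_m/V_m$ in case (E). Letting $m_0\to\infty$, we get
\[
\sum_m\E\,B(U_m,V_m)\leqslant H(\xi).
\]
At an inspection with attained service $a$ and $t-t_m\geqslant b$, we have $V_m=v_a$, and $U_m=w_r$ on $\{I_m=r\leqslant S\}$. So the $m$-th term, conditioned on $\mathscr F_{t_m}$, is at least
\[
\frac1{\Fb(a)}\int_{(a,a+S]}B(w_{\ell-a},v_a)\ud F(\ell).
\]
Now integrate over $x\in(0,S)$. The sum over inspections becomes $\int_0^t\sum_{(j,a)\in X_s}c_j(N_s)(\cdots)\ud s$, and (\ref{mecke}) gives (\ref{insp}).
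\end{proof}

\medskip
\noindent\textbf{4. Approximate periods.}

\begin{lem}\label{period}
Let $\beta>0$ and $m_2<\infty$, and put $S=4m_2+4/\beta$. For all $z\geqslant0$ and real $b$,
\[
\dist_b(w_z,y)^2\leqslant\big(2688\,m_2^3/\beta+32z^2\big)\,h\big(b-\mu(z+3S)\big).
\]
\end{lem}

\begin{proof}
Put $g(\ell)=\dist_{b-\mu(z+2S)}(w_\ell,y)$ and $J=\int_{(0,S]}g^2\ud F$. By (\ref{arr}), $J\leqslant h(b-\mu(z+3S))$, and we may assume that this is finite. Write $\dist=\dist_{b-\mu S}$. By (\ref{shift}),
\begin{equation}\label{per}
\dist(w_{r+\ell},w_r)\leqslant g(\ell)\qquad\text{for }0\leqslant r\leqslant z+S .
\end{equation}
Since $\E(\zeta;\ 1/2\leqslant\zeta\leqslant4m_2)\geqslant1/4$, there is $p\in[1/2,4m_2]$ with $g(p)^2\leqslant4pJ$.

Let $[r]\in[0,p)$ denote $r$ modulo $p$. For $r\in[0,p)$ and $\ell\leqslant z+S$, repeated use of (\ref{per}) with the shift $p$ gives
\begin{equation}\label{wrap}
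\dist(w_{r+\ell},w_{[r+\ell]})\leqslant(\ell/p+1)\,g(p).
\end{equation}
Apply Parseval's identity on $[0,p)$ to $r\mapsto w_r$ in case (V), or to $r\mapsto\sqrt{w_r}$ in case (E), and integrate against $M_{b-\mu S}$. We obtain numbers $a_k\in[0,\infty]$ such that for all $\ell$
\[
\Delta(\ell):=\frac1p\int_0^p\dist(w_{[r+\ell]},w_r)^2\ud r=2\sum_{k\ne0}a_k\Big(1-\cos\frac{2\pi k\ell}p\Big).
\]
By (\ref{per}) and (\ref{wrap}),
\[
\int_{(0,S]}\Delta\ud F\leqslant2J+8(m_2/p+2+p)J\leqslant66\,m_2J .
\]
For $\theta\geqslant1$ we have $\int_{(0,S]}(1-\cos\theta\ell)\ud F(\ell)\geqslant\beta-2/S\geqslant\beta/2$. The inequality $1-\cos nx\leqslant n^2(1-\cos x)$, with $n=\lceil m_2\rceil\leqslant2m_2$, shows that this integral is at least $\beta/(8m_2^2)$ for all $\theta\geqslant1/m_2$. Since $2\pi/p\geqslant1/m_2$, we conclude that
\[
\sum_{k\neq 0} a_k\leqslant264\,m_2^3J/\beta,\qquad \Delta(z)\leqslant1056\,m_2^3J/\beta .
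\]
Choose $r\in[0,p)$ with $\dist(w_{[r+z]},w_r)^2\leqslant\Delta(z)$. By (\ref{shift}) with $s=p-r\leqslant S$, and by (\ref{wrap}),
\[
\dist_b(w_{p+z},w_p)\leqslant\dist(w_{r+z},w_r)\leqslant\sqrt{\Delta(z)}+(z/p+1)\,g(p).
\]
By (\ref{per}), both $\dist_b(w_{p+z},w_z)$ and $\dist_b(w_p,y)$ are at most $g(p)$. Therefore
\[
\dist_b(w_z,y)^2\leqslant2\Delta(z)+2(z/p+3)^2g(p)^2\leqslant\big(2112\,m_2^3/\beta+576\,m_2+32z^2\big)J .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]~

\textbf{1.} Choose $g$ with $\Var_\pi g=1$ and $\EEE(g)=\gamma$. In the stationary network let
\[
Z=\sum_{\text{arrivals in }(0,t]}\big(g(N_s)-g(N_{s-})\big)-\int_0^t\sum_j\lambda_j(N_s)\big(g(N_s+e_j)-g(N_s)\big)\ud s ,
\]
and let $\widehat Z$ be the same functional of the reversed path. Then $\E\,Z^2=\gamma t$, and $\E\,\widehat Z^2=\gamma t$ by Proposition \ref{classic}. The integrals cancel in $Z-\widehat Z$, so $g(N_t)-g(N_0)=Z-\widehat Z$. Hence $\E(g(N_t)-g(N_0))^2\leqslant4\gamma t$. This gives $\varrho(t)\geqslant1-2\gamma t$ and $T_F\geqslant1/(4\gamma)$.

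Now let class $j$ have constant speed $1/\mu$. Put $s=t/\mu$ and $Q(a)=\Fb(a+s)/\Fb(a)$. Take a bounded $\chi$ which vanishes on $[0,s]$ and has $\int\chi\ud\Ft=0$. Let $f$ be the sum of $\chi(a)$ over the customers of class $j$. Customers arriving after time $0$ do not contribute to $f(X_t)$. So $P_tf$ is the corresponding sum of $\chi(a+s)Q(a)$, whose terms also have mean zero under $\Ft$. Thus
\[
\varrho(t)^2\geqslant\frac{\int_0^\infty\chi(a+s)^2\,Q(a)\,\Fb(a+s)\ud a}{\int_0^\infty\chi(a+s)^2\,\Fb(a+s)\ud a}.
\]
Since $Q$ is right-continuous, varying $\chi$ gives $\varrho(t)^2\geqslant\sup Q$. If $\varrho(t)\leqslant1/2$, then $Q\leqslant1/4$, and $L\leqslant s\sum_{k\geqslant0}4^{-k}=4s/3$. This proves $T_F\geqslant3L\mu/4$.

\medskip
\textbf{2.} We use case (V). By Markov's inequality $F(a+2L)-F(a)\geqslant\Fb(a)/2$. Hence
\[
\Fb(a)(v_a-y)^2\leqslant4\int_{(a,a+2L]}\big[(w_{\ell-a}-v_a)^2+(w_{\ell-a}-y)^2\big]\ud F(\ell).
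\]
Take $S$ from Lemma \ref{period} and put $b=\mu(2L+3S)\leqslant38\mu L/\beta$. Integrate over $a$ and against $M_b$. The first term in brackets is bounded by (\ref{insp}), with $2L$ in place of $S$. The second becomes $\int_0^{2L}\dist_b(w_z,y)^2\ud\Ft(z)$, and Lemma \ref{period} applies. Since $m_2\leqslant2L$,
\[
\iint(v_a-y)^2\ud\Ft(a)\ud M_b\leqslant4\big(2L+21504L^3/\beta+128L^2\big)h(0)\leqslant10^5L^3\beta^{-1}h(0).
\]
Both $D(\bar v,y)$ and $\int B(v_a,\bar v)\ud\Ft(a)$ are at most $\int(v_a-y)^2\ud\Ft(a)$. So Lemma \ref{poinc} gives, for $t>b$,
\[
(t-b)\Var P_tf\leqslant\int_b^\infty h(\tau)\ud\tau\leqslant10^5L^3\beta^{-1}(\gamma^{-1}+\mu)\Var f .
\]
By adding constants and by density, this holds for all $f\in L^2(\PPP)$. For $t=10^6L^3\beta^{-1}(\gamma^{-1}+\mu)$ it yields $\varrho(t)\leqslant1/2$.

\medskip
\textbf{3.} The upper bound is statement 2. For the lower bounds take one server without waiting room, with unit speed and arrival rate $\lambda$. Then $\gamma=1+\lambda$, so $\gamma^{-1}+\mu\to1$ as $\lambda\to\infty$. Statement 1 gives $K(F)\geqslant3L/4$. This settles the cases $L=\infty$ and $L\beta\geqslant10^{-3}$.

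In the remaining case choose $\theta\geqslant1$ and $\delta>0$ with $\E(1-\cos\theta\zeta)\leqslant\delta\leqslant10^{-3}/L$. The number $\delta$ can be taken arbitrarily close to $\beta$. Let $\xi\in(-\pi,\pi]$ equal $\theta\zeta$ modulo $2\pi$. Then $\E\,\xi^2\leqslant5\delta$. Put $\omega=\theta-\E\,\xi\geqslant0.9$ and $\xi'=\xi-\zeta\,\E\,\xi$. We have
\[
e^{i\omega\zeta}=e^{i\xi'},\qquad\E\,\xi'=0,\qquad\E\,\xi'^2\leqslant30L\delta,\qquad
\Big|\int e^{i\omega r}\ud\Ft(r)\Big|=\frac{|\E\,e^{i\xi'}-1|}\omega\leqslant0.02 .
\]
Let $r_t$ be the remaining requirement in the stationary system, with $r_t=0$ when it is empty. Then $r_t+t-r_0$ is the idle time in $(0,t]$ plus the sum of the requirements admitted in $(0,t]$. The mean idle time is $t/(1+\lambda)$. The mean number of admissions is at most $t$, so by Wald's identity the corresponding sum of the variables $\xi'$ has second moment at most $30L\delta t$. For $t=0.03/(L\delta)$ we get
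\[
\big|\E\,e^{i\omega(r_t-r_0)}\big|\geqslant\E\cos\omega(r_t+t-r_0)\geqslant0.55-\frac{\omega t}{1+\lambda}.
\]
Also $|\E\,e^{i\omega r_0}|\leqslant0.02+1/(1+\lambda)$. By Proposition \ref{classic}, $\varrho(t)$ is the maximal correlation of $r_0$ and $r_t$, and allowing complex functions does not change it. Thus $\varrho(t)>1/2$ for large $\lambda$, and $K(F)\geqslant0.03/(L\delta)$. Let $\delta\downarrow\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tv}]
Let $f$ be simple. Assume $\beta>0$ in case (V) and $\varkappa>0$ in case (E); by Remark \ref{kappa}, $\beta>0$ in both. Put $\Theta=\gamma_*^{-1}+\mu$. Constants $C$ depend only on $F$ and $q$.

\medskip
\textbf{1.} We first prove that
\begin{equation}\label{delay}
\int_b^\infty h(\tau)\ud\tau\leqslant\Theta\sum_{m\geqslant1}\nu_m\,h(b-\mu m),\qquad b\geqslant0,
\end{equation}
where the numbers $\nu_m\geqslant0$ depend only on $F$. Under the first assumption of the theorem, $\nu_m=O(m^{2-\sigma'})$ for every $\sigma'<\sigma$. Under the second, $\nu_m$ decays exponentially.

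Since $f$ is simple, $v_a$ is the mean of $w_{\zeta-a}$ given $\zeta>a$. If $a$ has law $\Ft$, so does the remainder $\zeta-a$. Therefore
\[
\bar v=\int w_r\ud\Ft(r),\qquad \int B(v_a,\bar v)\ud\Ft(a)\leqslant\int B(w_r,\bar v)\ud\Ft(r).
\]
We extend $\bar v$ to the absorbing states by the first formula. Lemma \ref{period} gives
\begin{equation}\label{two}
\dist_b(w_r,w_{r'})^2\leqslant C(1+x)^2\,h\big(b-\mu(x+3S)\big)\qquad\text{for }0\leqslant r,r'\leqslant x .
\end{equation}
In Lemma \ref{poinc}, the term $D(\bar v,y)$ is at most $\int D(w_r,w_0)\ud\Ft(r)$. In case (V) the same is true of $\int B(w_r,\bar v)\ud\Ft(r)$. By (\ref{two}), these terms have bounds of the form (\ref{delay}). It remains to treat $\int B(w_r,\bar v)\ud\Ft(r)$ in case (E).

\medskip
\textbf{2.} Put $B_+(x,z)=B(x,z)\mathbf 1(x\geqslant z)$. This function is jointly convex and nonincreasing in $z$. For $A\geqslant e$,
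\begin{equation}\label{elem}
B(x,z)\leqslant5\log A\cdot D(x,z)+B_+(x,Az).
\end{equation}
Indeed, if $x\leqslant4z$, then $\log\sqrt{x/z}\leqslant\sqrt{x/z}-1$ gives $B\leqslant5D$. If $x>4z$, then $B(x,z)\leqslant x\log A+B_+(x,Az)$ and $x\leqslant4D$.

The overlap controls $B_+$. Put $\delta=\varkappa/2$. For $r\leqslant\delta$, the function $a\mapsto\varphi(a+r)$ on $[0,\infty)$ has integral at least $\delta$ and is at most $\Fb(a)$. Jensen's inequality gives
\[
\int_0^\infty B_+(w_r,v_a)\,\varphi(a+r)\ud a\geqslant\delta\,B_+(w_r,e\bar v/\delta).
\]
Since also $\varphi\leqslant F'$, inequality (\ref{insp}) with $1$ in place of $S$ yields
\[
\int\Big[\int_0^\delta B_+(w_r,e\bar v/\delta)\ud r\Big]\ud M_b\leqslant\delta^{-1}h(b-\mu).
\]
Let $I_k=[k\delta,(k+1)\delta)$ and $z_k=R_{k\delta}\bar v=\int w_{k\delta+s}\ud\Ft(s)$. The last integrand vanishes at the absorbing states. So Jensen's inequality and Lemma \ref{contr} give
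\begin{equation}\label{spike}
\int\Big[\int_{I_k}B_+(w_r,ez_k/\delta)\ud r\Big]\ud M_b\leqslant\delta^{-1}h\big(b-\mu(k+1)\big).
\end{equation}

Let $p_k=\Ft(I_k)$, and omit the intervals with $p_k=0$. Let $\bar w_k$ be the $\Ft$-average of $w_r$ over $I_k$. By (\ref{breg}),
\[
\int B(w_r,\bar v)\ud\Ft(r)\leqslant\sum_k\Big[\int_{I_k}B(w_r,z_k)\ud\Ft(r)+p_kB(\bar w_k,\bar v)\Big].
\]
Apply (\ref{elem}) to the first term with $A=e/\delta$, and to the second with $A=e/p_k$. In the first, the part with $B_+$ is bounded by (\ref{spike}) multiplied by $\Fb(k\delta)$. In the second it vanishes, because $\bar w_k\leqslant\bar v/p_k$.

By convexity, $D(w_r,z_k)$ and $D(\bar w_k,\bar v)$ are at most averages of $D(w_r,w_{k\delta+s})$ and of $D(w_r,w_s)$ respectively, where $r\in I_k$ and $s$ has law $\Ft$. For $s\in I_l$ all these indices are at most $k+l+1$, so (\ref{two}) applies.

Put $\rho_k=\Fb(k\delta)\log(e/\Fb(k\delta))$. This is at least $\Fb(k\delta)$ and at least $p_k\log(e/p_k)$, and $\rho_0=1$. Altogether,
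\[
\iint B(w_r,\bar v)\ud\Ft(r)\ud M_b\leqslant C\sum_{k,l\geqslant0}\rho_k\rho_l\,(2+k+l)^2\,h\big(b-\mu(k+l+1+3S)\big).
\]
Under the first assumption $\rho_k=O(k^{-\sigma'})$ for every $\sigma'<\sigma$. Under the second, $\rho_k$ decays exponentially. This proves (\ref{delay}).

\medskip
\textbf{3.} We may assume $h(0)>0$. Put $G(x)=h(\Theta x)/h(0)$. This function is nonincreasing and equals $1$ for $x\leqslant0$. Since $\mu\leqslant\Theta$, inequality (\ref{delay}) gives
\begin{equation}\label{rec}
(x-b)\,G(x)\leqslant\sum_m\nu_mG(b-m),\qquad 0\leqslant b<x .
\end{equation}

Under the first assumption we may increase $q$, so that $2q>1$. Take $b=x/2$ and split the sum at $m=x/4$. This gives $G(x)\leqslant Cx^{-1}G(x/4)+Cx^{-2q}$. For $x$ above a constant it follows that
\[
x^{2q}G(x)\leqslant\tfrac12(x/4)^{2q}G(x/4)+C .
\]
By induction $G(x)\leqslant C(1+x)^{-2q}$.

Under the second assumption choose $x_0$ with $\sum_m\nu_me^{m/x_0}\leqslant x_0/e$. The bound $G(x)\leqslant e^{1-x/x_0}$ is trivial for $x\leqslant x_0$. It extends to all $x$ by induction, using (\ref{rec}) with $b=x-x_0$.

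\medskip
\textbf{4.} The resulting bounds for $h$ extend to $f=\mathbf 1_{\n}/\pi(\n)$, by adding a constant which tends to zero. By Proposition \ref{classic}, for bounded $g$ we have $\E\,f(N_0)g(\widehat X_t)=\E\,f(N_t)g(X_0)$ in the stationary regime. So $P_tf$ is the density of $\PPP_t^{\n}$ with respect to $\PPP$. By the inequalities of Cauchy--Schwarz and Pinsker,
\[
\|\PPP_t^{\n}-\PPP\|_{TV}=\int|P_tf-1|\ud\PPP\leqslant\min\Big\{\sqrt{\Var P_tf},\ \sqrt{2\Ent P_tf}\Big\}.
\]
Finally, $\Var f\leqslant1/\pi(\n)$ and $\Ent f=\log(1/\pi(\n))$.
\end{proof}

\section{Application to queueing systems}

\textbf{The Erlang--Sevastyanov system.} Take $n$ servers of unit speed, and let the arrival rate $\lambda(k)$ be nonincreasing in the number $k$ of busy servers. This includes the Erlang and Engset models. Under exponential service, two ordered copies can be coupled so that they stay ordered and their mean difference decays at least as $e^{-t}$. Hence $\gamma\geqslant1$. If $\varkappa>0$ and $L<\infty$, Theorem \ref{main} and Remark \ref{kappa} give
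\[
\frac{3L}4\leqslant T_F\leqslant 142\cdot10^6\,\frac{L^3}{\varkappa^3}
\]
for every $n$ and all such arrival rates. If only $\beta>0$ and an exponential moment are assumed, Theorem \ref{tv} shows that the system started empty converges in total variation at an exponential rate bounded below in terms of $F$ alone.

\medskip
\noindent\textbf{Random-access networks.} Let the classes be the $d$ vertices of a graph of maximal degree at most $\Delta\geqslant3$. A vertex starts a transmission at rate $\lambda$ when it and all its neighbours are silent, and transmission times have distribution $F$. Then $\pi$ is the hard-core distribution with fugacity $\lambda$.

Let $\lambda<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, which is the whole uniqueness region of the $\Delta$-regular tree below its critical point. Chen, Liu and Vigoda \cite{CLV} proved that $\Ent_\pi g$ is then at most $C(\Delta,\lambda)$ times the sum of the expected single-vertex conditional entropies of $g$. Together with the two-point logarithmic Sobolev inequality, this bounds $\alpha$ below in terms of $\Delta$ and $\lambda$. Also $\log(1/\pi(0))\leqslant d\log(1+\lambda)$.

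Hence, for every $F$ with an absolutely continuous component and an exponential moment,
\[
\|\PPP_t^0-\PPP\|_{TV}\leqslant C\sqrt d\,e^{-t/C},\qquad C=C(F,\Delta,\lambda).
\]
So the network started empty is close to stationary after a time of order $\log d$.

\medskip
\noindent\textbf{Slow networks.} Statement 1 of Theorem \ref{main} needs no condition on $F$. If a family of balanced networks has exponentially small spectral gaps under exponential service, then its relaxation times are exponentially large under every service distribution with the same mean.

\end{document}
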